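# Poisson Cover Traffic: A Short Privacy Proof and a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stadium messaging system hides message counts behind Poisson noise. Its privacy analysis rests on a theorem that gives differential privacy parameters for one such count, in terms of the noise mean $\lambda$ and a tuning constant $c$.

This paper proves the privacy of this mechanism in a few lines. For an integer count that changes by at most one, and for every $\lambda>0$ and $\epsilon\ge0$, one may take $\delta$ to be the larger of two Poisson point masses. Stadium's theorem cannot be proved as printed, because it is false at $\lambda=4$, $c=2$. For all $\lambda$ and $c$, our argument gives the one direction of the privacy inequality that the original proof addresses, with no larger $\delta$. It also gives both directions with corrected parameters. A separate estimate shows that the printed parameters, with fractional arguments rounded away from $\lambda$, are valid whenever $(c\sqrt\lambda+1)^3\le\lambda^2$. This is roughly $c\le\lambda^{1/6}$, and the exponent $1/6$ cannot be raised.

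## 1 Introduction

An observer who counts encrypted messages can learn who is talking to whom. Vuvuzela [11] and Stadium [9] respond by adding fake messages until each observable count is differentially private. Stadium draws the number of fake messages from a Poisson distribution, which many servers can sample jointly. Theorem 1 of Tyagi, Gilad, Zaharia, and Zeldovich [9] states how much privacy this noise provides. We regard it as their main theorem, since their remaining results combine its guarantee across chains, variables, and rounds.

The proof in [9] divides the outputs into a central window and two tails, and treats each region in its own lemma. It also has a gap. Differential privacy compares two inputs in both orders, and the lemma for the central window covers only one order. In the other order the theorem can fail.

This paper uses a more direct argument. The worst set of outputs is a half-line, and shifting the noise by one moves exactly one point across the end of a half-line. The mass of that point bounds $\delta$. This works in both orders and needs no window, telescoping series, or tail estimate.

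For a single count that changes by at most one, we provide:

- A short proof of a two-sided guarantee for every $\lambda>0$ and $\epsilon\ge0$ (Theorem 1). For all $\lambda,c>0$, it implies the direction argued in [9] and a corrected two-sided statement (Theorem 2).
- A counterexample to the theorem as printed (Proposition 3).
- A proof of the printed theorem, in both directions and with its original constants, when $(c\sqrt\lambda+1)^3\le\lambda^2$ (Theorem 4). For large $\lambda$ we also locate where it starts to fail (Theorem 5).

## 2 Goals

This section fixes the mechanism and the statement under study.

### 2.1 Model

Let $q$ be an integer-valued count whose values on adjacent inputs differ by at most one. The *Poisson mechanism* outputs $q+X$, where $X\sim\mathrm{Pois}(\lambda)$ and $\lambda>0$. We write $p(k)=e^{-\lambda}\lambda^k/k!$ for integers $k\ge0$, and $p(k)=0$ for $k<0$. The proof of Theorem 1 uses a single property of this distribution:

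$$p(k-1)=\frac{k}{\lambda}\,p(k)\qquad(k\ge0).\tag{1}$$

### 2.2 Privacy

We use the same notion of privacy as Stadium, from [5].

**Definition 1.** *A mechanism $M$ is $(\epsilon,\delta)$-differentially private when $\Pr[M(x)\in S]\le e^\epsilon\Pr[M(y)\in S]+\delta$ for every output set $S$ and every ordered pair $x,y$ of adjacent inputs.*

Put $r=e^\epsilon\ge1$. Adjacent inputs with equal counts satisfy the inequality trivially. Otherwise, subtracting the smaller count turns the two outputs into $X$ and $X+1$. The two orders then give

$$\Delta_+(r)=\sup_S\big(\Pr[X+1\in S]-r\Pr[X\in S]\big),$$

$$\Delta_-(r)=\sup_S\big(\Pr[X\in S]-r\Pr[X+1\in S]\big).$$

The mechanism is $(\ln r,\delta)$-differentially private for all such counts exactly when both quantities are at most $\delta$. Stadium needs both, since a cover story lowers some counts and raises others [9, Appendix D].

### 2.3 Stadium's Statement

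For $c>0$, define

$$t=c\sqrt\lambda,\qquad \rho=1+\frac{t+1}{\lambda},\qquad L=\lfloor\lambda-t\rfloor,\qquad U=\lceil\lambda+t\rceil .$$

**Claim S** ([9, Theorem 1]). *The Poisson mechanism is $(\ln\rho,\ p(L)+p(U))$-differentially private.*

The original evaluates $p$ at $\lambda\pm t$ without saying how to round. We round away from $\lambda$, which is the most demanding choice when $t\ge1$. In our counterexample both arguments are integers, so the convention plays no role there.

**Scope.** We refer throughout to the four-author 2016 preprint [9], and make no claim about the later conference version [10]. We do not reprove or use its composition theorems, and we claim no end-to-end guarantee for the system.

## 3 Overview

This section describes the argument and compares it with the original.

**The worst set is a half-line.** By (1), output $k$ is $k/\lambda$ times as likely under $X+1$ as under $X$. This ratio increases with $k$. So the outputs that violate the factor $r$ form an upper half-line in one order and a lower half-line in the other.

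**A shift moves one point.** The events $X+1>b$ and $X>b$ differ only when $X=b$. Their probabilities therefore differ by $p(b)$, and the factor $r\ge1$ can only help. The same holds for a lower half-line.

**Comparison.** The proof in [9, Appendix B] uses a ratio bound in the window, a monotonicity calculation, two telescoping sums, and a step that merges the regions. The two observations above replace all of this and also supply the second direction. We use monotonicity of $p$ only afterwards, to express the result in Stadium's notation.

**The missing direction.** Lemma 5 of [9] bounds $p(k)/p(k+1)$ in the window, which is the ratio relevant to $\Delta_+$. The reciprocal $\lambda/(k+1)$ is never bounded. When $k=\lambda-t$ is a non-negative integer, that reciprocal exceeds $\rho$ as soon as $c^2>2+1/\lambda$. Whether $\delta$ can absorb the excess is a separate question, which Theorems 4 and 5 address.

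**Presentation outline.** Section 4 states the results and Section 5 discusses earlier work. Appendix A contains the whole short proof. Appendices B and C concern only the validity of the printed constants.

## 4 Privacy Analysis

This section gives the general guarantee and then applies it to Claim S.

### 4.1 Poisson Noise

**Theorem 1.** *Let $\lambda>0$ and $r\ge1$, and put $a=\lceil\lambda/r\rceil-1$ and $b=\lfloor\lambda r\rfloor$. Then*

$$\Delta_+(r)=p(b)-(r-1)\Pr[X>b],\qquad \Delta_-(r)=p(a)-(r-1)\Pr[X<a].$$

*In particular, the Poisson mechanism is $(\ln r,\ \max\{p(a),p(b)\})$-differentially private.*

*Proof.* See Appendix A. □

In Stadium's notation this becomes the following.

**Theorem 2.** *Let $\lambda,c>0$ and $\ell=\max\{L,0\}$.*

*(a) $\Delta_+(\rho)\le p(U)$. Thus Claim S always holds in the direction argued in [9], even without the term $p(L)$.*

*(b) The Poisson mechanism is $(\epsilon,\delta)$-differentially private with*

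$$\epsilon=\ln\max\Big\{\rho,\ \frac{\lambda}{\ell+1}\Big\},\qquad \delta=\max\{p(\ell),p(U)\}.$$

*Proof.* See Appendix A. □

When $c\le\sqrt\lambda$ we have $\ell=L$, so part (b) improves the printed $\delta$ from a sum to a maximum. The correction is the second entry in the formula for $\epsilon$.

### 4.2 The Printed Constants

Some correction is necessary.

**Proposition 3.** *Claim S is false for $\lambda=4$ and $c=2$.*

*Proof.* Here $\rho=9/4$, $L=0$, and $U=8$. For $S=\{0,1\}$,

$$\Pr[X\in S]-\rho\Pr[X+1\in S]=\Big(5-\frac94\Big)e^{-4}=2.75\,e^{-4}.$$

The claimed $\delta$ is $p(0)+p(8)=(1+512/315)\,e^{-4}<2.63\,e^{-4}$. □

The printed constants are nevertheless correct when $c$ is moderate relative to $\lambda$.

**Theorem 4.** *Claim S holds for all $\lambda,c>0$ with $(c\sqrt\lambda+1)^3\le\lambda^2$.*

*Proof.* See Appendix B. □

For large $\lambda$, this range of $c$ can be extended by only a logarithmic factor.

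**Theorem 5.** *Fix $\kappa>0$, and let $\lambda$ be sufficiently large in terms of $\kappa$.*

*(a) If $\kappa<1/2$, then Claim S holds whenever $c^3\le\kappa\sqrt\lambda\,\ln\lambda$.*

*(b) If $\kappa>1/2$, then Claim S fails whenever $\kappa\sqrt\lambda\,\ln\lambda\le c^3\le\lambda^{3/5}$.*

*Proof.* See Appendix C. □

### 4.3 A Numerical Example

Take $\lambda=100$ and $c=6$. Claim S promises $e^\epsilon=1.61$ with $\delta\approx7.9\times10^{-9}$. Evaluating Theorem 1 gives $\Delta_-(1.61)\approx7.5\times10^{-7}$, which is over ninety times larger. The promised $\delta$ is restored at $e^\epsilon=2$, where Theorem 1 gives $\delta=p(49)\approx6.1\times10^{-9}$.

## 5 Related Work

**Point-mass bounds.** The closest work is Stadium [9]. The idea of bounding $\delta$ by Poisson point masses, instead of tail probabilities, is due to its authors. We contribute a shorter route to such a bound and the treatment of the second direction.

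**Exact privacy profiles.** Maximizing over output sets by thresholding the likelihood ratio is the classical argument of Neyman and Pearson [7]. Balle and Wang [2] apply it to Gaussian noise, Canonne, Kamath, and Steinke [3] to discrete Gaussian noise, and Vinterbo [12] to symmetric log-concave noise.

For Poisson noise, Shvets [8, Eq. (14)] records the identities $\Delta_+(r)=\mathbb E(X/\lambda-r)_+$ and $\Delta_-(r)=\mathbb E(1-rX/\lambda)_+$, and credits exact calibration to Ghazi et al. [6]. Shvets also notes the floor $\Delta_-\ge e^{-\lambda}$. This floor already rules out Claim S as $c\to\infty$ with $\lambda$ fixed. Lemma 2.3 of [8] contains the case $r=1$ of the point-mass bound, for any unimodal noise.

We claim no novelty for the threshold method or for the exact profile. Our observation is that the profile equals a point mass minus a non-negative term, so that Stadium's form of the bound follows with no estimation.

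**Other analyses of Poisson noise.** Ghazi, Kumar, Manurangsi, and Pagh [6, Theorem 11] give an explicit sufficient noise mean for any integer sensitivity. Andersson et al. [1] derive a multidimensional guarantee from bounds for the binomial mechanism. Case, Honaker, and Movahedi [4] consider Poisson noise among other non-negative padding distributions. The bounds in [1, 6] cover more general queries than ours, but they do not have the point-mass form of Claim S.

## 6 Conclusion

For a count that changes by at most one, the privacy of Poisson noise follows from locating the worst half-line and shifting it by one. For all parameters, this proves the direction that Stadium's analysis argues and a corrected two-sided theorem. The printed theorem is false in general, and it is true when $(c\sqrt\lambda+1)^3\le\lambda^2$.

## A Privacy from One Point Mass

This appendix proves Theorems 1 and 2.

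*Proof of Theorem 1.* Only outputs $k\ge0$ can occur. By (1),

$$\Pr[X+1\in S]-r\Pr[X\in S]=\sum_{k\in S}p(k)\Big(\frac k\lambda-r\Big).$$

The summand is positive exactly when $k>b$. So $S=\{k>b\}$ is a maximizer, and

$$\Delta_+(r)=\Pr[X\ge b]-r\Pr[X>b]=p(b)-(r-1)\Pr[X>b].$$

In the other order the summand is $p(k)(1-rk/\lambda)$, which is positive exactly when $k\le a$. Hence

$$\Delta_-(r)=\Pr[X\le a]-r\Pr[X<a]=p(a)-(r-1)\Pr[X<a].\qquad\square$$

*Proof of Theorem 2.* By (1), $p$ is non-decreasing on the integers up to $\lambda$ and non-increasing on those from $\lambda$ onward. If $r\ge\rho$, then $b\ge\lfloor\lambda+t+1\rfloor\ge U\ge\lambda$, so $\Delta_+(r)\le p(b)\le p(U)$. If also $r\ge\lambda/(\ell+1)$, then $a\le\ell\le\lambda$, so $\Delta_-(r)\le p(a)\le p(\ell)$. □

## B Validity of the Printed Constants

This appendix proves Theorem 4. Take $a$ and $b$ from Theorem 1 with $r=\rho$, and put

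$$s=t+1,\qquad x=\frac s\lambda,\qquad A=\frac{\lambda}{1+x},\qquad v=Ax^2 .$$

Then $A=\lambda-s+v$ and $L>\lambda-s$. The proof of Theorem 1 gives

$$\Delta_-(\rho)=\sum_{k=0}^{a}p(k)\,\frac{A-k}{A}.\tag{2}$$

*Proof of Theorem 4.* By Theorem 2(a), only $\Delta_-(\rho)$ remains to be bounded. If $a\le L$, then $\Delta_-(\rho)\le p(a)\le p(L)$ and we are done. So assume $a>L$. Then $1<A-L<v$.

The terms of (2) with $k\le L$ sum to $\Pr[X\le L]-\rho\Pr[X<L]\le p(L)$. In the other terms $p(k)\le p(a)$, and

$$\sum_{k=L+1}^a(A-k)\le\int_L^A(A-y)\,dy\le \frac{v^2}{2}.$$

Since $v/A=x^2$, it follows that

$$\Delta_-(\rho)\le p(L)+\tfrac12x^2v\,p(a).\tag{3}$$

Next, $0\le b-a\le2s$ and $a+b\le2\lambda+v$. Using (1) and $z\le e^{z-1}$,

$$\frac{p(a)}{p(b)}=\prod_{k=a+1}^b\frac k\lambda\le\exp\frac{(b-a)(a+b+1-2\lambda)}{2\lambda}\le e^{x+xv}.$$

As $p(b)\le p(U)$, it now suffices to show that $x^2v\,e^{x+xv}\le2$.

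The hypothesis says $\lambda x^3\le1$, which is $xv\le1/(1+x)$. Together with $v>1$ this gives $x(1+x)<1$, so $x<2/3$. Therefore

$$x^2v\le\frac{x}{1+x}<\frac25,\qquad x+xv\le1+\frac{x^2}{1+x}<\frac75 .$$

Finally, $\frac25e^{7/5}<2$. □

## C Where the Printed Constants Fail

This appendix proves Theorem 5, using the notation of Appendix B.

*Proof.* Put $w=t^3/\lambda^2=c^3/\sqrt\lambda$. By Theorem 4 and the stated ranges of $c$, we may assume $\lambda^{2/3}-1\le t\le\lambda^{0.7}$. All estimates below are uniform in this range as $\lambda\to\infty$.

For integers $\lambda+y$ with $|y|\le2\lambda^{0.7}$, Stirling's formula gives

$$\ln p(\lambda+y)=-\tfrac12\ln(2\pi\lambda)-\frac{y^2}{2\lambda}+\frac{y^3}{6\lambda^2}+o(1).$$

The points $L$, $U$, and $a$ have $y=-t+O(1)$, $y=t+O(1)$, and $y=-t+t^2/\lambda+O(\lambda^{0.1})$, respectively. Substituting these values,

$$\frac{p(L)}{p(U)}=e^{-w/3+o(1)},\qquad \frac{p(a)}{p(U)}=e^{2w/3+o(1)}.\tag{4}$$

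**Part (a).** As in Appendix B, we need only bound $\Delta_-(\rho)$ when $a>L$. Since $w\le\kappa\ln\lambda$, we have $x^2v\le\lambda x^4=\lambda^{-1/3+o(1)}$. By (4), the last term of (3) is at most $\lambda^{(2\kappa-1)/3+o(1)}\,p(U)$. For $\kappa<1/2$ this is eventually below $p(U)$.

**Part (b).** Let $J=\lfloor\lambda/t\rfloor$. For large $\lambda$ we have $J\le t$ and $a-J\ge\lambda-3t$. So for $0\le j\le J$, identity (1) gives

$$p(a-j)\ge(1-3t/\lambda)^{J}\,p(a)\ge e^{-4}p(a).$$

The weight of $p(a-j)$ in (2) is at least $j/\lambda$. Summing over $j$,

$$\Delta_-(\rho)\ge e^{-4}p(a)\,\frac{J^2}{2\lambda}=\Omega\big(p(a)\,\lambda^{-1/3}w^{-2/3}\big).$$

By (4),

$$\frac{\Delta_-(\rho)}{p(L)+p(U)}=\Omega\Big(\lambda^{-1/3}\,(e^w/w)^{2/3}\Big).$$

The function $e^w/w$ increases for $w\ge1$, and here $w\ge\kappa\ln\lambda$ with $\kappa>1/2$. The ratio therefore tends to infinity, so Claim S fails. □
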